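\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Sset}{\mathbb{S}}
\newcommand{\Js}{J_{\mathrm{s}}}
\newcommand{\Jn}{J_{\mathrm{ns}}}

\title{A Short Proof of Truthfulness for Self-Reported Baselines under Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A demand response program pays consumers for using less electricity than a baseline that cannot be observed. In the self-reported baseline mechanism (SRBM) of Muthirayan, Kalathil, Poolla and Varaiya, each consumer declares a baseline and a marginal utility, and is then called at random. Their main theorem concerns consumers with piece-wise linear utilities who have partial information, meaning that they take the group in which they compete as given. It states that truthful reporting is a weakly dominant strategy, and that truthful consumers deliver the load reduction target and pay no penalties. We give a short proof of the whole theorem. Two applications of the triangle inequality bound what a consumer can gain from any combination of reports and consumption, and the truthful consumer attains the bound. The proof never solves the problem of a consumer who misreports, and it does not divide misreports into cases.
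\end{abstract}

\section{Introduction}

When a power system is near its peak, it can be cheaper to buy a reduction in load than to buy more generation. In a demand response (DR) program, an aggregator makes this purchase from consumers, or \emph{agents}. A meter shows what an agent used. It does not show the \emph{baseline}, the amount that the agent would have used otherwise. An agent that can overstate its baseline is paid for reductions it never made.

Muthirayan, Kalathil, Poolla and Varaiya \cite{MKPV} address this with the self-reported baseline mechanism (SRBM). Agents declare their own baselines and marginal utilities. Some are called at random and are paid for consuming less than they declared. The others are fined for doing so. The main result of that paper \cite[Theorem 4]{MKPV} is that no agent gains by lying, and that truthful agents deliver the required reduction. It assumes that utility is linear up to the baseline and flat beyond it. It also assumes \emph{partial information}: an agent knows the rules within its group, but not how groups are formed.

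\subsection{Our Contributions}

We prove all five parts of this theorem, for the same model and mechanism, by a direct argument (Theorem~\ref{thm:main}).

Suppose an agent overstates its baseline by $x$. If it is called, this adds at most $x$ units of reward. If it is not called, it must either buy those $x$ units, which are useless to it, or be fined for them. Each statement is a triangle inequality, valid at every level of consumption. Under SRBM the second effect offsets the first in expectation. What remains is a bound on the agent's gain that involves neither of its reports, and truthful reporting attains it. The complete proof is in Appendices A and B, and it relies on no outside result.

The same bound gives the baseline-only theorem of \cite{MKPV}. It also shortens the comparison between groups in the complete information variant of the mechanism (Proposition~\ref{prop:menu}). For that variant we prove only this comparison.

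\subsection{Related Work}

SRBM builds on the conference paper \cite{ACC}. The only earlier proof of the theorem that we know is the one in \cite{MKPV}, which works by backward induction in three stages. It finds the consumption of a truthful agent from slopes, in three cases \cite[Proposition 3]{MKPV}. It solves both consumption problems for an arbitrary baseline report, and differentiates the resulting piece-wise linear value function \cite[Proposition 4]{MKPV}. It then treats the marginal utility report in four cases, according to whether the true and the false report lead to selection \cite[Appendix E]{MKPV}. Our argument replaces these stages by one inequality and its equality case.

Later work studies other mechanisms. Backward induction is also used in \cite{VRG,MBCPK}, where utilities are smooth and, in the quadratic case, inflation vanishes as the call probability tends to zero. The mechanism in \cite{SRD} allows general costs and random baselines, but its guarantee concerns long-run averages in a repeated game.

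Several ingredients below are not ours. The balance between reward and call probability is from \cite{MKPV}, where it appears as the sign of a slope. The view that an agent should have to buy the baseline it claims is discussed by Chao \cite{Chao}, and is applied to uncalled agents in \cite{VRG}. Threshold prices set by the other bidders, and the single-crossing argument in Appendix C, are standard in auction theory \cite{Vickrey,Myerson}.

\section{Problem Formulation}

We use the model of \cite{MKPV} and write $z^+=\max\{z,0\}$. No assumption on the distribution of agent parameters is needed.

\begin{table}[h]
\centering
\caption{Notations}
\begin{tabular}{c|l}
\toprule
$D$ & reduction to be delivered, $D>0$\\
$\pi^e$ & retail price, $\pi^e>0$\\
$b_k,\ \pi_k$ & baseline and marginal utility of agent $k$\\
$f_k,\ \mu_k$ & their reported values\\
$\pi^r_k,\ \pi^p$ & reward price and penalty price\\
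$t_k$ & reward price plus retail price, $\pi^r_k+\pi^e$\\
$\beta_k$ & probability of calling agent $k$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Consumer Model}

Agent $k$ has private parameters $b_k>0$ and $\pi_k>\pi^e$. If it consumes $q\ge0$, it obtains utility $\pi_k\min\{q,b_k\}$ and pays $\pi^eq$. Its net utility is greatest at $q=b_k$, and at any $q$ it falls short of this maximum by
\begin{equation}\label{eq:L}
L_k(q)=(\pi_k-\pi^e)(b_k-q)^+ + \pi^e(q-b_k)^+ .
\end{equation}

\subsection{Event Time-line}

\textit{Period 1 (Reporting):} Each agent declares a baseline $f_k\ge0$ and a marginal utility $\mu_k\ge\pi^e$.

\textit{Period 2 (Selection):} The aggregator uses the reports to set prices and call probabilities, and then makes its calls.

\textit{Period 3 (Consumption and payment):} Each agent chooses $q$. The shortfall $(f_k-q)^+$ is rewarded at price $\pi^r_k$ if the agent was called, and fined at price $\pi^p$ if it was not.

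\subsection{The Agent's Problem}

The costs of agent $k$ when called and when not called are
\begin{align}
\Js(q)&=L_k(q)-\pi^r_k\,(f_k-q)^+, \label{eq:Js}\\
\Jn(q)&=L_k(q)+\pi^p\,(f_k-q)^+. \label{eq:Jn}
\end{align}
Its expected cost is therefore
\[
J_k=\beta_k\min_{q\ge0}\Js(q)+(1-\beta_k)\min_{q\ge0}\Jn(q).
\]
These costs exceed those of \cite{MKPV} by the constant $(\pi_k-\pi^e)b_k$, which affects no decision.

\begin{definition}\label{def:dom}
A report $(f_k,\mu_k)$ is a \emph{dominant strategy} if it minimizes $J_k$ whatever the other agents report.
\end{definition}

This is weak dominance, as in \cite[Definition 1]{MKPV}.

\section{Baseline Reporting at Fixed Prices}

We begin with one agent whose prices and call probability are given, and we drop the index $k$. Put $t=\pi^r+\pi^e$. A called agent that gives up one unit collects the reward and avoids the retail price, so it gains $t$ in money and loses $\pi$ in utility.

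\begin{proposition}\label{prop:key}
Suppose $t\ge\pi^e$, $\pi^p\ge\pi^e$ and $0\le\beta\le\pi^e/t$.
\begin{enumerate}
\item[(a)] For every baseline report $f$,
\[ J\ \ge\ -\beta\,(t-\pi)^+\,b . \]
\item[(b)] Let $f=b$. Then $q=b$ is the unique minimizer of $\Jn$, with value $0$. If $\pi\le t$, then $q=0$ minimizes $\Js$, with value $-(t-\pi)b$. It is the unique minimizer if $\pi<t$.
\end{enumerate}
\end{proposition}
\emph{Proof:} See Appendix A.

\begin{remark}
The baseline-only mechanism of \cite{MKPV} uses constants $t\ge\max_k\pi_k$, $\pi^p\ge\pi^e$ and $\beta\le\pi^e/t$, and calls agents until their reports cover $D$. By (b), the report $f=b$ attains the bound in (a), no fine is paid, and each called agent gives up what it reported. This is \cite[Theorem 1]{MKPV}.
\end{remark}

\begin{example}
Let $\pi^e=0.15$ and $\pi^r=0.60$ dollars per kWh, and let $\beta=\pi^e/t=0.2$. In expectation, one kWh of overstatement earns at most $0.2\times0.60=0.12$ dollars and costs at least $0.8\times0.15=0.12$ dollars.
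\end{example}

\section{Self-Reported Baseline Mechanism}

\subsection{Mechanism Definition}

SRBM places the agents in groups called \emph{pods}. Within a pod it works as follows \cite[Sections IV-A and IV-B]{MKPV}.

\emph{Step 1 (Core):} List the agents by increasing $\mu_k$, breaking ties in a fixed order. The \emph{core} $\Sset$ is the shortest initial segment of the list whose reported baselines sum to at least $D$.

\emph{Step 2 (Prices):} Let $\Sset_{-k}$ be the core obtained after deleting agent $k$ from the list. As in \cite{MKPV}, pods are large enough for it to exist. Set
\[
t_k=\max_{j\in\Sset_{-k}}\mu_j,\qquad \pi^r_k=t_k-\pi^e .
\]
The penalty price is any $\pi^p\ge\pi^e$.

\emph{Step 3 (Calls):} Agent $k$ is called with probability
\[
\beta_k=\begin{cases}\pi^e/t_k & \text{if } k\in\Sset,\\ 0&\text{otherwise.}\end{cases}
\]

In the \emph{partial information} setting of \cite{MKPV}, an agent is told these rules but not the procedure that forms the pods. It compares its possible reports with the other members of its pod held fixed. The way pods are formed and the way calls are correlated play no part in the proof.

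\subsection{Agent Decisions}

We can now state the main theorem of \cite{MKPV}.

\begin{theorem}\label{thm:main}
Consider SRBM in the partial information setting.
\begin{enumerate}
\item[(a)] The report $(f_k,\mu_k)=(b_k,\pi_k)$ is a dominant strategy for every agent $k$.
\end{enumerate}
When agents report in this way:
\begin{enumerate}
\item[(b)] consuming $0$ is optimal for a called agent, and is the only optimal choice unless $\pi_k=t_k$;
\item[(c)] consuming $b_k$ is the only optimal choice for an agent that is not called;
\item[(d)] no penalties are collected;
\item[(e)] with the consumption in (b), each pod core reduces load by at least $D$ when it is called.
\end{enumerate}
\end{theorem}
\emph{Proof:} See Appendix B.

\begin{remark}
If $\pi_k=t_k$, a truthful called agent is indifferent among all $q\in[0,b_k]$. The statement in \cite{MKPV} tacitly lets it choose $0$, and we do the same. This tie cannot occur among truthful agents with distinct marginal utilities.
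\end{remark}

\begin{remark}
Dominance in (a) cannot be made strict. Let a core agent report $\mu_k=\pi_k$ and $f_k=b_k+x$ with $x>0$. Let it consume $0$ when called and $f_k$ otherwise. Its expected cost differs from the truthful one by $(\pi^e-\beta_kt_k)x=0$. This is why (b)--(e) refer to truthful play.
\end{remark}

\subsection{Choosing among Cores}

An agent that knows how pods are formed can use $\mu_k$ to choose among several cores. For this \emph{complete information} setting, \cite[Appendix H]{MKPV} proposes a different mechanism. It is not needed for Theorem~\ref{thm:main}, but Proposition~\ref{prop:key} shortens the main calculation there too.

Delete agent $k$ and cut the sorted list of all other agents into consecutive cores. Let $s_j$ be the largest reported marginal utility in the $j$th of these. Assume $s_1<\dots<s_{M+2}$, and put $s_0=\pi^e$. A report $\mu_k\in(s_{j-1},s_j)$ puts the agent in core $j$. There its reward price is $s_{j+1}-\pi^e$ and its call probability is $\gamma_j$, where
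\begin{equation}\label{eq:rec}
\gamma_1=\pi^e/s_3,\qquad
\gamma_{j+1}(s_{j+2}-s_j)=\gamma_j(s_{j+1}-s_j).
\end{equation}
This is the jump factor recursion of \cite{MKPV}, written for the probabilities themselves, with $s_{j+1}$ in place of $\nu^j_{-k}$.

\begin{proposition}\label{prop:menu}
Fix $M\ge1$ and $\pi^p\ge\pi^e$, and let cores $1,\dots,M$ carry the terms above. Suppose $s_{i-1}\le\pi_k\le s_i$, where $1\le i\le M$. Then joining core $i$ and reporting $b_k$ minimizes $J_k$ over these $M$ cores and all baseline reports.
\end{proposition}
\emph{Proof:} See Appendix C.

\begin{remark}
Proposition~\ref{prop:menu} is the comparison between cores made in the proof of \cite[Theorem 7]{MKPV}. We do not claim that theorem in full. In particular, we do not treat agents with $\pi_k>s_M$, or the effect of a report on the number $M$ of cores that can be called.
\end{remark}

\section{Conclusion}

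With piece-wise linear utilities and partial information, the truthfulness of SRBM rests on one bound. Whatever agent $k$ reports and consumes, its expected gain from the program is at most $(\pi^e/t_k)(t_k-\pi_k)^+b_k$, where $t_k$ is set by the other agents. A truthful agent gains exactly this amount.

\appendix

\subsection{Proof of Proposition \ref{prop:key}}

(a) Let $x=(f-b)^+$. For every $q\ge0$, the triangle inequality $(y+z)^+\le y^++z^+$ gives
\begin{align*}
(f-q)^+&\le x+(b-q)^+,\\
x&\le (f-q)^+ + (q-b)^+ .
\end{align*}
Use the first in \eqref{eq:Js}, keeping only the first term of \eqref{eq:L}. Use the second in \eqref{eq:Jn}, keeping only the second term of \eqref{eq:L}. Since $\pi^r\ge0$ and $\pi^p\ge\pi^e$, we get
\begin{equation}\label{eq:two}
\Js(q)\ge-(t-\pi)(b-q)^+-\pi^rx,\qquad \Jn(q)\ge\pi^ex .
\end{equation}
Now $0\le(b-q)^+\le b$, so averaging with weights $\beta$ and $1-\beta$ yields
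\[
J\ \ge\ -\beta(t-\pi)^+b+(\pi^e-\beta t)\,x .
\]
The last term is nonnegative.

(b) For $f=b$ we have $\Jn(b)=0$, while $\Jn(q)\ge L(q)>0$ for $q\ne b$. Also $\Js(0)=-(t-\pi)b$. By \eqref{eq:two} with $x=0$, every $q>0$ costs at least this much if $\pi\le t$, and strictly more if $\pi<t$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}

Fix the reports of the other agents in the pod of agent $k$. This fixes $t_k\ge\pi^e$. Every report of agent $k$ leads to $\beta_k\le\pi^e/t_k$, so by Proposition~\ref{prop:key}(a) every report has
\begin{equation}\label{eq:floor}
J_k\ \ge\ -\frac{\pi^e}{t_k}\,(t_k-\pi_k)^+\,b_k .
\end{equation}
The right side does not depend on the report.

Now let agent $k$ be truthful. It is in the core exactly when the agents ahead of it report less than $D$ in total. This happens exactly when it precedes the last member of $\Sset_{-k}$, whose reported marginal utility is $t_k$. Hence
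\begin{equation}\label{eq:thr}
\pi_k<t_k\ \Longrightarrow\ k\in\Sset\ \Longrightarrow\ \pi_k\le t_k .
\end{equation}
Only core agents are called. So the second implication and Proposition~\ref{prop:key}(b) give (b) and (c), together with
\[
J_k=-\beta_k(t_k-\pi_k)^+b_k .
\]
By the first implication, $\beta_k=\pi^e/t_k$ whenever $(t_k-\pi_k)^+\neq0$. The truthful report therefore attains \eqref{eq:floor}, which proves (a).

An agent that is not called consumes $b_k=f_k$ and pays no fine, which is (d). A called core reduces load by $\sum_{k\in\Sset}b_k=\sum_{k\in\Sset}f_k\ge D$, which is (e). \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:menu}}

Put $g_j(z)=\gamma_j(s_{j+1}-z)$. For $1\le j<M$, the recursion \eqref{eq:rec} gives $\gamma_j>\gamma_{j+1}>0$ and
\[
g_{j+1}(z)-g_j(z)=(\gamma_j-\gamma_{j+1})(z-s_j).
\]
Taking $z=0$ shows that $\gamma_js_{j+1}\le\gamma_1s_2\le\pi^e$ for all $j\le M$. So Proposition~\ref{prop:key} applies to core $j$, with $t=s_{j+1}$ and $\beta=\gamma_j$. Taking $z=\pi_k$ shows that $g_j(\pi_k)$ is largest at $j=i$, where it is positive. Any baseline report in any core $j$ thus has
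\[
J_k\ \ge\ -g_j(\pi_k)^+\,b_k\ \ge\ -g_i(\pi_k)\,b_k .
\]
By Proposition~\ref{prop:key}(b), the report $b_k$ in core $i$ attains this value. \hfill$\Box$

\end{document}
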